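\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\la{\langle}
\def\ra{\rangle}
\def\h{\hfill$\square$\medskip}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf A DIRECT PROOF OF THE NORMAL CONE RULE FOR COUNTABLE INTERSECTIONS OF SETS, WITH APPLICATIONS TO SEMI-INFINITE AND MULTIOBJECTIVE OPTIMIZATION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Mordukhovich and Phan proved that, under the conical hull intersection property and a qualification condition, each Fr\'echet normal to a countable intersection of closed sets in $\R^n$ is a limit of finite sums of basic normals to these sets. We derive this theorem from the definitions of the cones involved, by minimizing a quadratic function and passing twice to a convergent subsequence. The proof uses no extremal principle, no subdifferential calculus, and no qualification condition on the normals.}

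\section{Introduction}

Necessary optimality conditions for a problem with infinitely many constraints depend on expressing normals to the feasible set through normals to the individual constraint sets. For convex sets with compatible tangent cones this is done by separation. For nonconvex sets the sums of normals need not form a convex set, and a variational argument has to take the place of separation.

A rule of this kind for {\em countably many} closed sets in $\R^n$ is the main calculus result of Mordukhovich and Phan \cite[Theorem~3.12]{MP2}, on which their optimality conditions are built. Its proof begins in the companion paper \cite{MP1} with an extremal principle for countable systems of cones. That principle is applied to auxiliary cones in $\R^{n+1}$ and yields, under a qualification condition, an intersection rule for cones. A further theorem, which compares the normals to a set with the normals to its tangent cone, carries the rule over to general sets.

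The shortest later derivation known to us is that of Mordukhovich and P\'erez-Aros \cite[Sections~4 and 5]{MPA}, who treat measurable families of sets. Their rule for cones needs no qualification condition, so the removal of this condition is due to them. Their argument rests on a sequential formula for subgradients of nonconvex integral functionals. Intersection rules of another type, valid in Asplund spaces, were obtained by Kruger and L\'opez \cite{KL} from stationarity criteria for infinite collections of sets.

The contribution of this paper is a short proof of the Mordukhovich--Phan theorem that needs none of these results. It works with the given sets themselves, and its only tools are compactness in $\R^n$ and the vanishing of the gradient of a quadratic function at its minimizer.

Section~2 collects the definitions. Section~3 contains the theorem and its complete proof, followed by a comparison with earlier arguments. Section~4 records the resulting optimality conditions in semi-infinite programming. In Section~5 we recover the theorem of \cite{MP2} on tangential graphical minimizers of multiobjective problems, for which the extremal principle is invoked there a second time.

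We write $\N:=\{1,2,\ldots\}$ and use the Euclidean norm. For $A\subset\R^n$ put
\[
\cone A:=\{\lambda a\mid\lambda\ge0,\ a\in A\},\qquad
A^*:=\{x^*\in\R^n\mid\la x^*,a\ra\le0\ \mbox{ for all }a\in A\}.
\]
The {\em outer limit} $\Limsup_{x\to\ox}F(x)$ of a set-valued mapping consists of the limits of all convergent sequences $y_j\in F(x_j)$ with $x_j\to\ox$. It is always a closed set.

\section{Background from Variational Analysis}

We adopt the definitions of \cite[Section~2]{MP2}; see also \cite{M06,RW}. Let $\ox\in\Omega\subset\R^n$, and let $\Pi(x;\Omega)$ be the set of points of $\Omega$ nearest to $x\in\R^n$. The (contingent) {\em tangent cone} and the {\em basic normal cone} to $\Omega$ at $\ox$ are the closed cones
\begin{align}
T(\ox;\Omega)&:=\Limsup_{t\downarrow0}\frac{\Omega-\ox}{t},\label{tc}\\
N(\ox;\Omega)&:=\Limsup_{x\to\ox}\,\cone\big(x-\Pi(x;\Omega)\big).\label{nc}
\end{align}
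The cone of {\em Fr\'echet normals} is
\begin{equation}\label{fn}
\widehat N(\ox;\Omega):=\Big\{x^*\in\R^n\;\Big|\;\limsup_{x\to\ox,\ x\in\Omega\setminus\{\ox\}}\frac{\la x^*,x-\ox\ra}{\|x-\ox\|}\le0\Big\}.
\end{equation}
If $x_j\in\Omega$, $t_j\downarrow0$, and $(x_j-\ox)/t_j\to v\ne0$, then the quotient in \eqref{fn} tends to $\la x^*,v\ra/\|v\|$ along $x_j$. Consequently
\begin{equation}\label{pol}
\widehat N(\ox;\Omega)\subset T(\ox;\Omega)^*.
\end{equation}
The proof of the main theorem uses nothing else about these cones.

\section{Normals to Countable Intersections of Sets}

Given sets $\Omega_i\subset\R^n$, $i\in\N$, with a common point $\ox$, we use from now on the notation
\[
\Omega:=\bigcap_{i=1}^\infty\Omega_i,\qquad
\Lambda:=\bigcap_{i=1}^\infty T(\ox;\Omega_i),\qquad
S:=\Big\{\sum_{i\in I}x^*_i\;\Big|\;x^*_i\in N(\ox;\Omega_i),\ I\subset\N\mbox{ finite}\Big\}.
\]
Both $\Lambda$ and $S$ are cones, possibly nonconvex. The following properties come from \cite[Definitions~3.1 and 3.10]{MP2}.

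\begin{Definition}{\bf (CHIP, closedness, and qualification conditions).} At the point $\ox$, the system $\{\Omega_i\}_{i\in\N}$ satisfies:

{\bf (a)} the {\sc conical hull intersection property} {\rm(CHIP)} if $T(\ox;\Omega)=\Lambda$;

{\bf (b)} the {\sc normal closedness condition} {\rm(NCC)} if $S$ is closed;

{\bf (c)} the {\sc normal qualification condition} {\rm(NQC)} if $\sum_{i=1}^\infty x^*_i=0$ with $x^*_i\in N(\ox;\Omega_i)$ is possible only when every $x^*_i$ is zero.
\end{Definition}

Theorem~3.12 of \cite{MP2} is assertion (ii) below with the NQC as an additional hypothesis. The idea of the proof is that the point of $\Lambda$ nearest to any $x^*\in\Lambda^*$ is the origin. We approximate this nearest point problem by penalization, and the approximate solutions $v_k$ turn out to satisfy $x^*-v_k\in S$.

\begin{Theorem}\label{main}{\bf (intersection rule for countably many closed sets).} Let $\Omega_i$, $i\in\N$, be closed subsets of $\R^n$, and let $\ox\in\Omega$. Then:

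{\bf (i)} $\Lambda^*\subset\cl S$.

{\bf (ii)} If the CHIP holds at $\ox$, then $\widehat N(\ox;\Omega)\subset\cl S$. If the NCC holds at $\ox$ as well, then $\widehat N(\ox;\Omega)\subset S$.
\end{Theorem}
{\bf Proof.} Assertion (ii) is immediate from (i) and \eqref{pol}. To prove (i), translate the sets so that $\ox=0$, and take $x^*\in\Lambda^*$.

Fix $k\in\N$. For $t>0$ consider the following problem in the variables $v,w_1,\ldots,w_k\in\R^n$:
\begin{equation}\label{pen}
\mbox{minimize }\ \|v-x^*\|^2+k\sum_{i=1}^k\|v-w_i\|^2\ \mbox{ subject to }\ tw_i\in\Omega_i,\quad i=1,\ldots,k.
\end{equation}
The feasible set is closed and contains the origin, where the cost equals $\|x^*\|^2$. The inequality
\begin{equation}\label{lev}
\|v-x^*\|^2+k\sum_{i=1}^k\|v-w_i\|^2\le\|x^*\|^2
\end{equation}
defines a compact set that does not depend on $t$. Hence \eqref{pen} has a solution $(v^t,w^t_1,\ldots,w^t_k)$, which lies in this set. Minimality in $w_i$ means that $tw^t_i\in\Pi(tv^t;\Omega_i)$, and minimality in $v$ makes the gradient in $v$ vanish. Thus
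\begin{equation}\label{opt}
k(v^t-w^t_i)\in\cone\big(tv^t-\Pi(tv^t;\Omega_i)\big)\quad\mbox{and}\quad x^*-v^t=\sum_{i=1}^k k(v^t-w^t_i).
\end{equation}

{\em Let $t\downarrow0$.} Along some sequence of values of $t$ the solutions converge to a point $(v_k,w_{1k},\ldots,w_{kk})$ satisfying \eqref{lev}. Definition \eqref{tc} gives $w_{ik}\in T(0;\Omega_i)$. Since $tv^t\to0$, definition \eqref{nc} and the inclusion in \eqref{opt} give $k(v_k-w_{ik})\in N(0;\Omega_i)$. The equality in \eqref{opt} therefore yields
\begin{equation}\label{inS}
x^*-v_k\in S.
\end{equation}

{\em Let $k\to\infty$.} By \eqref{lev} we have
\[
\|v_k-x^*\|\le\|x^*\|\quad\mbox{and}\quad\|v_k-w_{ik}\|\le\|x^*\|/\sqrt{k}\ \mbox{ for }\ k\ge i.
\]
The first estimate shows that a subsequence of $\{v_k\}$ converges to some $\bar v$ with $\|\bar v-x^*\|\le\|x^*\|$, that is, $\|\bar v\|^2\le2\la x^*,\bar v\ra$. The second shows that, for each $i$, also $w_{ik}\to\bar v$ along this subsequence. As the tangent cones are closed, we get $\bar v\in\Lambda$, and so $\la x^*,\bar v\ra\le0$. Hence $\bar v=0$, and \eqref{inS} gives $x^*\in\cl S$. \h

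The order of the two limits explains why the NQC plays no role. Individual normals pass to the limit only while $k$ is fixed, and then they are bounded by $\sqrt{k}\,\|x^*\|$. They may grow without bound as $k\to\infty$, but at that stage only their sum $x^*-v_k$ matters.

\begin{Remark}{\bf (comparison with earlier proofs).} {\rm The route taken in \cite{MP1,MP2}, like the one offered by \cite{MPA}, has two substantial parts. The first is the rule for intersections of cones. In \cite{MP1} it is reached through the conic extremal principle (Theorem~4.2 there) and a fuzzy intersection rule (Theorem~5.2). In \cite{MPA} it is Theorem~4.2 for the counting measure, which is deduced from sequential optimality conditions (Lemma~4.1), and these from a quoted theorem on integral functionals (Proposition~2.2). The second part is the inclusion
\begin{equation}\label{tne}
N\big(0;T(\ox;\Omega_i)\big)\subset N(\ox;\Omega_i)
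\end{equation}
of \cite[Proposition~6.27]{RW}. The proof above uses neither part, and it involves no infinite series and no normals to tangent cones. The rule for cones \cite[Theorem~2.2]{MP2} is now a special case of Theorem~\ref{main}, because a closed cone is its own tangent cone at the origin.

The devices that we combine are known. Deriving multipliers from a quadratic penalty is classical; see McShane \cite{McS}. Producing basic normals from Euclidean projections in an auxiliary problem is Mordukhovich's method of metric approximations \cite{M76}, which also underlies \cite[Theorem~4.2]{MP1}. Projecting onto the magnified sets $(\Omega_i-\ox)/t$ is the idea behind \eqref{tne}. For finite-dimensional constraint systems, a quadratic penalization of the tangentially linearized problem, due to Benko and Gfrerer, is used in \cite[Section~4]{G} under metric subregularity. The simplification here comes from letting the single problem \eqref{pen} perform the magnification, the penalization, and the reduction to finitely many sets, while the term $\|v-x^*\|^2$ supplies all the compactness needed.}
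\end{Remark}

\begin{Remark}\label{ext}{\bf (locally closed sets and arbitrary index sets).} {\rm The cones $\Lambda$ and $S$ do not change if each $\Omega_i$ is intersected with its own closed ball around $\ox$. Hence (i), and with it (ii), holds for sets that are only locally closed around $\ox$. Finite systems are covered by adding copies of $\R^n$. The theorem also holds for uncountable systems. Indeed, the open sets $\R^n\setminus T(\ox;\Omega_i)$ cover $\R^n\setminus\Lambda$, and by the Lindel\"of property countably many of them already do. It remains to apply (i) to the corresponding subsystem.}
\end{Remark}

\section{Applications to Semi-Infinite Programs}

Consider, for $\varphi\colon\R^n\to[-\infty,\infty]$ and closed sets $\Omega_i\subset\R^n$, the problem
\begin{equation}\label{sip}
\mbox{minimize }\ \varphi(x)\ \mbox{ subject to }\ x\in\Omega_i,\quad i\in\N.
\end{equation}
At a point $\ox$ where $\varphi$ is finite, its {\em upper}, {\em basic}, and {\em singular subdifferentials} are
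\begin{align*}
\widehat\partial^+\varphi(\ox)&:=\Big\{x^*\;\Big|\;\limsup_{x\to\ox}\frac{\varphi(x)-\varphi(\ox)-\la x^*,x-\ox\ra}{\|x-\ox\|}\le0\Big\},\\
\partial\varphi(\ox)&:=\big\{x^*\;\big|\;(x^*,-1)\in N\big((\ox,\varphi(\ox));\epi\varphi\big)\big\},\\
\partial^\infty\varphi(\ox)&:=\big\{x^*\;\big|\;(x^*,0)\in N\big((\ox,\varphi(\ox));\epi\varphi\big)\big\}.
\end{align*}
The conditions of \cite[Theorems~4.1 and 4.2]{MP2} follow from Theorem~\ref{main} by the same reduction as in that paper, now without the NQC.

\begin{Corollary}{\bf (upper and lower subdifferential conditions).} Let $\ox$ be a local solution to \eqref{sip} at which $\varphi$ is finite and the CHIP holds. Then:

{\bf (i)} $-\widehat\partial^+\varphi(\ox)\subset\cl S$.

{\bf (ii)} If $\varphi$ is lower semicontinuous, $N(\ox;\Omega)=\widehat N(\ox;\Omega)$, and $\partial^\infty\varphi(\ox)\cap(-\cl S)=\{0\}$, then $0\in\partial\varphi(\ox)+\cl S$.
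\end{Corollary}
{\bf Proof.} Let $x^*\in\widehat\partial^+\varphi(\ox)$. For $x\in\Omega$ near $\ox$, optimality gives
\[
\la-x^*,x-\ox\ra\le\varphi(x)-\varphi(\ox)-\la x^*,x-\ox\ra.
\]
Hence $-x^*\in\widehat N(\ox;\Omega)\subset\cl S$, which proves (i).

For (ii) we use the standard condition \cite[Proposition~5.3]{M06}: if a lower semicontinuous function $\varphi$ has a finite local minimum at $\ox$ over a closed set $\Omega\subset\R^n$, and if $\partial^\infty\varphi(\ox)\cap(-N(\ox;\Omega))=\{0\}$, then $0\in\partial\varphi(\ox)+N(\ox;\Omega)$. Since $N(\ox;\Omega)=\widehat N(\ox;\Omega)\subset\cl S$, this result applies and gives (ii). \h

\section{Applications to Multiobjective Problems}

Let $F\colon\R^n\rightrightarrows\R^m$ have closed graph, let the sets $\Omega_i\subset\R^n$ be closed, and let $\R^m$ be ordered by a closed, convex, and pointed cone $\Theta\ne\{0\}$. Put
\[
\Theta^+:=-N(0;\Theta)=\{y^*\in\R^m\mid\la y^*,y\ra\ge0\ \mbox{ for all }y\in\Theta\}.
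\]
Following \cite[Definition~5.2]{MP2}, call $(\ox,\oy)\in\gph F$ with $\ox\in\Omega$ a {\em local tangential graphical minimizer} of $F$ over $\Omega$ if
\begin{equation}\label{tgm}
T\big((\ox,\oy);\gph F\big)\cap\big[T(\ox;\Omega)\times(-\Theta)\big]=\{0\}.
\end{equation}
Optimality conditions for such points are stated through the {\em coderivative}
\[
D^*F(\ox,\oy)(y^*):=\big\{x^*\in\R^n\;\big|\;(x^*,-y^*)\in N\big((\ox,\oy);\gph F\big)\big\}.
\]
The next result is \cite[Theorem~5.4]{MP2} with two hypotheses removed: the NQC and the requirement that $\Theta$ have interior points.

\begin{Theorem}{\bf (coderivative condition for tangential graphical minimizers).} Let $(\ox,\oy)$ be a local tangential graphical minimizer of $F$ over $\Omega$. Suppose that the CHIP holds at $\ox$ and that
\begin{equation}\label{cq}
D^*F(\ox,\oy)(0)\cap(-\cl S)=\{0\}.
\end{equation}
Then $0\in D^*F(\ox,\oy)(y^*)+\cl S$ for some nonzero $y^*\in\Theta^+$.
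\end{Theorem}
{\bf Proof.} Take $0\ne\theta\in\Theta$. By pointedness $-\theta\notin\Theta$, so convex separation provides $e\in\Theta^+$ with $\la e,\theta\ra=1$. Consider at $(\ox,\oy)$ the countable system of closed sets
\[
\gph F,\qquad\R^n\times(\oy-\Theta),\qquad\Omega_i\times\R^m\quad(i\in\N).
\]
The second set has tangent cone $\R^n\times(-\Theta)$ and normal cone $\{0\}\times\Theta^+$. The set $\Omega_i\times\R^m$ has tangent cone $T(\ox;\Omega_i)\times\R^m$ and normal cone $N(\ox;\Omega_i)\times\{0\}$. By the CHIP and \eqref{tgm}, the intersection of all the tangent cones is $\{0\}$, whose polar is the whole space. Applying Theorem~\ref{main}(i) to the vector $(0,-e)$, we find $(x^*_k,-y^*_k)\in N((\ox,\oy);\gph F)$, $z^*_k\in\Theta^+$, and $s_k\in S$ such that
\begin{equation}\label{seq}
x^*_k+s_k\to0\quad\mbox{and}\quad y^*_k-(z^*_k+e)\to0.
\end{equation}
In particular $\liminf_k\la y^*_k,\theta\ra\ge1$, so the numbers $r_k:=\|(x^*_k,y^*_k)\|$ are bounded away from zero for large $k$. Along a subsequence, $(x^*_k,y^*_k)/r_k$ converges to a unit vector $(x^*,y^*)$, and $x^*\in D^*F(\ox,\oy)(y^*)$ because the normal cone is closed. Dividing \eqref{seq} by $r_k$ gives
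\[
-x^*=\lim s_k/r_k\in\cl S\quad\mbox{and}\quad y^*=\lim\,(z^*_k+e)/r_k\in\Theta^+.
\]
If $y^*$ were zero, then \eqref{cq} would force $x^*=0$, which is impossible for a unit vector $(x^*,y^*)$. \h

\end{document}
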